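# Predictable Entropy and Consistency in Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Skouras and Dawid showed that an extremum estimator in a misspecified model follows the minimizer of the cumulative one-step-ahead risk, provided that a martingale uniform law of large numbers holds. That risk depends on a choice of information sets, which the estimator does not use. For an arbitrary given data-generating process, we find a necessary and sufficient condition for the law to hold whatever further information is conditioned on. The condition is that differences in loss between pairs of outcomes can be approximated by subexponentially many predictable rules. When it fails, an arbitrarily small addition to the information changes the limiting risk. No stationarity, mixing, compactness or Lipschitz condition is assumed. We also determine exactly which stochastic designs make least squares, over a bounded family of forecasts, consistent for every bounded response. The results extend the entropy criterion of Vapnik and Chervonenkis from independent observations to general processes.

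**Keywords:** Consistency; Misspecification; Martingale uniform law of large numbers; Entropy; Enlargement of filtrations; Stochastic regression.

## 1 Introduction

A statistician observes $Y_1,Y_2,\ldots$, scores each member of a family of descriptions by the loss its forecasts have incurred, and reports the member with the smallest total. If no member of the family is true, what does this extremum estimator estimate? Skouras and Dawid (2000) gave an answer which needs neither stationarity nor ergodicity. The estimator follows the description with the smallest cumulative one-step-ahead risk, a target which may itself depend on the data. Their argument rests on a uniform law of large numbers for martingales, for which they gave sufficient conditions.

A one-step-ahead risk is a conditional expectation, so the target depends on what is conditioned on. Suppose, as in their first example, that $Y_t=X_0+X_t$ with independent standard Normal $X_t$, and that a constant is fitted by least squares. We may condition on the past observations alone, or on the hidden level $X_0$ as well. Here the choice is harmless, since both targets tend to $X_0$. But there is no canonical choice: Skouras and Dawid use the observed past in this example, and an unobserved regressor when they treat errors in variables. The estimator is the same under every choice. A satisfactory statement of consistency should therefore survive at least a small change in the information sets. We determine when it does.

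The framework is as follows. A probability space $(\Omega,\mathcal A,\mathbf P)$ carries a filtration $\mathcal F=(\mathcal F_t)_{t\ge0}$. The observation $Y_t$ is $\mathcal F_t$-measurable, with values in a standard Borel space $\mathcal Y$, and $P_t$ is its conditional distribution given $\mathcal F_{t-1}$. Regressors belong to $\mathcal F_{t-1}$. A sequence of random functions on $\mathcal Y$ or $\mathcal Y^2$ is *predictable* if its $t$-th term is jointly measurable with respect to $\mathcal F_{t-1}$ and the Borel sets. "Eventually" means "almost surely, for all large $T$".

The parameter ranges over a separable metric space $(\Theta,d)$, which may be any countable set with the discrete metric. Description $\theta$ suffers the loss $\ell_t(\theta,Y_t)$, where $\ell_t(\theta,y)$ is predictable for each $\theta$ and continuous in $\theta$. Put

$$L_T(\theta)=\frac1T\sum_{t=1}^T\ell_t(\theta,Y_t),\qquad L_T^{\mathcal F}(\theta)=\frac1T\sum_{t=1}^T\int\ell_t(\theta,y)\,P_t(dy).$$

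We call $\hat\theta_T$ an *extremum estimator* if $L_T(\hat\theta_T)-\inf L_T\to0$ a.s. It is *consistent* if its excess risk $L_T^{\mathcal F}(\hat\theta_T)-\inf L_T^{\mathcal F}$ tends to zero a.s.

An *enlargement* is a filtration $\mathcal G$, possibly on an extension of the probability space, with $\mathcal G_t\supseteq\mathcal F_t$ for all $t$. It leaves the data, their law and the estimator unchanged. It replaces $P_t$ by the conditional distribution $P_t^{\mathcal G}$ given $\mathcal G_{t-1}$, and $L_T^{\mathcal F}$ by the corresponding $L_T^{\mathcal G}$. We say that $\mathcal G$ is *within $\gamma$ of* $\mathcal F$ if

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|P_t^{\mathcal G}-P_t\|\le\gamma\quad\text{a.s.},$$

where $\|Q-P\|=\sup_C|Q(C)-P(C)|$.

Skouras and Dawid allow a general predictable normalizing sequence in place of $T$. A count of predictably selected times reduces to our case on passing to that subsequence. We claim no characterization for other normalizers.

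Earlier work is reviewed in §2, and §3 gives three examples which constrain the form of any exact criterion. The criterion is introduced in §4, and the main theorems are stated in §5. We specialize to stochastic regression in §6 and return to examples in §7. The proofs are in the Appendix.

## 2 The approach of Skouras and Dawid

Skouras and Dawid replace the unconditional expectations in the theory of White (1994) by conditional ones. Their two assumptions read as follows in our notation.

**Assumption C1. [Asymptotic Identifiability]** Eventually $L_T^{\mathcal F}$ has a minimizer $\theta_T^{**}$, and for every $\varepsilon>0$,

$$\liminf_{T\to\infty}\Big\{\inf_{d(\theta,\theta_T^{**})\ge\varepsilon}L_T^{\mathcal F}(\theta)-L_T^{\mathcal F}(\theta_T^{**})\Big\}>0\quad\text{a.s.}$$

**Assumption C2. [Martingale Uniform Law of Large Numbers]**

$$\sup_{\theta\in\Theta}|L_T(\theta)-L_T^{\mathcal F}(\theta)|\to0\quad\text{a.s.}$$

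**Theorem 1 (Skouras and Dawid, 2000)** *If C1 and C2 hold and $\hat\theta_T$ minimizes $L_T$, then $d(\hat\theta_T,\theta_T^{**})\to0$ a.s.*

Assumption C2 alone gives consistency in our sense, and C1 converts this into closeness of parameters. Skouras and Dawid derive C2 from a finite bracketing of a compact $\Theta$, following Andrews (1987). Van de Geer (2000, Chapter 8) gives related bracketing inequalities. Such conditions are only sufficient.

For independent, identically distributed data and bounded losses the exact answer is classical. The uniform law holds if and only if the logarithm of the empirical covering number is $o(T)$ at every scale (Vapnik and Chervonenkis, 1971, 1981; see also Talagrand, 1987). Van de Geer and Wegkamp (1996) give a corresponding criterion for least squares with fixed design. The classical entropy condition is no longer sufficient for stationary ergodic data (Nobel, 1995).

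The exact results for dependent data that we know of concern all processes of some kind at once. Van Handel (2013) characterizes the classes obeying the uniform law under every stationary ergodic process. Rakhlin, Sridharan and Tewari (2015) show that the martingale law holds uniformly over all processes exactly when the sequential fat-shattering dimension is finite at every scale. Dawid and Tewari (2022) obtain the matching characterization of learnability in classification and regression. These last two results exclude even threshold models, and do not decide whether a given process is well behaved.

The notions closest to our criterion come from online learning. Wu, Heidari, Grama and Szpankowski (2022) bound regret by means of predictable covers valid with high probability. Hanneke and Wang (2024) characterize online learnability of a binary class under a given process by a subexponential family of experts. Assumption H2 below is of this type. To our knowledge, no condition of this kind has been shown to be necessary for the uniform law under an arbitrary given process.

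## 3 Counterexamples

The first example shows that counting patterns on the observed sample is not enough. The mechanism is familiar from Rakhlin et al. (2015) and Dawid and Tewari (2022).

**Example 1 (Threshold search)** Let $\xi_t,\xi_t'$, $t\ge1$, be independent and uniform on $[-1,1]$, and let $\mathcal F_t$ be generated by those with index at most $t$. Define a design by $x_1=0$ and $x_{t+1}=x_t+4^{-t}\xi_t$. We fit the forecasts $f_t(\theta)=1\{x_t\le\theta\}$, $\theta\in\mathbb Q$, to $Y_t=9\xi_t$ by least squares. At most $T+1$ patterns of forecasts occur up to time $T$, and $\theta=-1$ gives the true conditional mean, zero.

Take $\theta$ just above $x_{T+1}$. For $t\le T$, we then have $f_t(\theta)=1$ if $\xi_t>1/3$ and $f_t(\theta)=0$ if $\xi_t<-1/3$. Hence $T^{-1}\sum\xi_tf_t(\theta)\ge1/9-o(1)$ a.s. It follows that

$$L_T(\hat\theta_T)-L_T(-1)=\frac1T\sum_{t=1}^Tf_t(\hat\theta_T)(1-2Y_t)\le-1+o(1).$$

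The excess risk $T^{-1}\sum f_t(\hat\theta_T)$ is therefore at least $1/17-o(1)$, and C2 fails.

Incidentally, each fixed real $\theta$ almost surely has a neighbourhood containing only finitely many design points. Theorem 3 of Skouras and Dawid must therefore be read with non-random neighbourhoods, as its proof requires. □

**Example 2 (Independent response)** Change only the response, to $Y_t=9\xi'_t$. Conditioning on the design and applying Hoeffding's inequality to the $T+1$ patterns shows that C2 holds. Yet the filtration, the functions $\ell_t(\theta,\cdot)$ and the distributions $P_t$ are the same as in Example 1. No condition on these objects can characterize C2 for a single filtration. □

This is a second reason for asking that C2 survive enlargement. One might then expect the criterion to be that the loss functions can be approximated by few predictable ones. That too is wrong.

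**Example 3 (Rock, paper, scissors)** Let the $Y_t$ be independent and uniform on $\mathbb Z_3$, with their natural filtration. Let $A(y,y')$ equal $0,1,-1$ according as $y'-y=0,1,2$. On the compact space $\Theta=\mathbb Z_3^{\mathbb N}$ define

$$\ell_t(\theta,y)=1\{\theta_s=Y_s\text{ for all }s<t\}\,A(\theta_t,y).$$

We shall see that C2 holds for every enlargement. But for $\theta=(Y_1,Y_2,\ldots)$ the loss function at time $t$ is $A(Y_t,\cdot)$. Its $L^1(P_t)$ distance from any predictable function has conditional mean at least $2/3$. By Azuma's inequality, exponentially many predictable sequences are needed to approximate it. □

## 4 Predictable entropy

We assume the following throughout. It holds for bounded losses, and it passes to every enlargement.

**Assumption M1. [Moments]** There are predictable functions $b_t(y)\ge\sup_\theta|\ell_t(\theta,y)|$ such that $B_t=b_t(Y_t)$ satisfies $\sum_t t^{-2}E(B_t^2)<\infty$ and

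$$\beta_m:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TB_t1\{B_t>m\}\to0\quad\text{a.s., as }m\to\infty.$$

The centred loss at time $t$ is $\int\{\ell_t(\theta,Y_t)-\ell_t(\theta,y')\}P_t(dy')$. It has conditional mean zero because the integrand changes sign when the two outcomes are exchanged. This is the only property that we ask of an approximation.

A *comparison rule*, or simply a *rule*, is a predictable sequence $K=(K_t)$ of functions $\mathcal Y^2\to[-1,1]$ with $K_t(y,y')=-K_t(y',y)$. It need not be a difference of losses, and its preferences between outcomes may be cyclic. For every rule,

$$\int K_t(Y_t,y')\,P_t(dy') \tag{1}$$

is a martingale difference sequence. Each description $\theta$ and truncation level $m\ge1$ define the rule

$$D_t^m(\theta;y,y')=\frac{\ell_t(\theta,y)-\ell_t(\theta,y')}{2m}\,1\{b_t(y)\le m,\ b_t(y')\le m\}.$$

Two rules are close if they compare the actual outcome with its likely alternatives in nearly the same way. We measure this by

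$$\rho_T(K,K')=\frac1T\sum_{t=1}^T\int|K_t(Y_t,y')-K_t'(Y_t,y')|\,P_t(dy').$$

A sequence of non-random finite sets $\mathcal K_T$ has *rate at most $\varepsilon$* if $\limsup T^{-1}\log|\mathcal K_T|\le\varepsilon$.

**Assumption H1. [Zero Predictable Entropy]** For every $m\ge1$ and $\varepsilon>0$ there are sets of rules $\mathcal K_T$, of rate at most $\varepsilon$, such that eventually

$$\sup_{\theta\in\Theta}\ \min_{K\in\mathcal K_T}\rho_T\{D^m(\theta),K\}\le\varepsilon. \tag{2}$$

The rules are listed in advance, but they may react to the past, and the rule matched to $\theta$ may be chosen with hindsight. For a simple case, let $\Theta\subset\mathbb R^p$ be bounded, and let $\ell_t(\cdot,y)$ have Lipschitz constant $e^{o(t)}$, uniformly in $y$. Then a net of mesh $e^{-\varepsilon T/p}$ verifies H1.

## 5 A General Characterization

### 5.1 The uniform law

**Theorem 2** *Assume M1.*

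*(a) If H1 holds, so does C2.*

*(b) If H1 fails, then for every $\gamma>0$ there are enlargements $\mathcal G^+$ and $\mathcal G^-$, defined on a common space and both within $\gamma$ of $\mathcal F$, such that with positive probability*

$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}|L_T^{\mathcal G^+}(\theta)-L_T^{\mathcal G^-}(\theta)|>0.$$

*Consequently C2 holds for every enlargement if and only if H1 holds for every enlargement.*

In case (b) no estimate of the risk function can be uniformly consistent for both filtrations, even one constructed with full knowledge of $\mathbf P$.

The difficulty in (b) is that the process is given, so we cannot construct unfavourable data as the worst-case theory does. We first select, with hindsight, descriptions which every rule approximates with exponentially small probability. At a sparse set of times we then disclose two candidates for the next outcome, chosen with reference to these descriptions. If the disclosures left the risk unchanged, they would yield a rule which approximates the selected descriptions. They carry too little information for that.

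The paired outcomes go back to the second sample of Vapnik and Chervonenkis (1971). The selection uses greedy covering (Lovász, 1975), in the spirit of the hard-core lemma of Impagliazzo (1995). Counting predictors through sparse messages follows Ben-David, Pál and Shalev-Shwartz (2009).

### 5.2 Consistency

The necessity of C2 for consistency has to be understood up to terms which do not involve the outcome, since such terms can put most descriptions out of contention. A *penalty* is a predictable sequence $c_t(\theta)$ of random bounded continuous functions on $\Theta$.

**Lemma 1** *Under M1, Assumption C2 holds if and only if, for every penalty, every extremum estimator for the loss $\ell_t(\theta,y)+c_t(\theta)$ is consistent.*

For most losses in use, H1 need only be checked for the original filtration.

**Assumption M2. [Regularity in the Outcome]** For every $m$ and $\delta>0$ there are an integer $k$ and predictable partitions of the sets $\{y:b_t(y)\le m\}$ into at most $k$ cells, such that every $\ell_t(\theta,\cdot)$ varies by at most $\delta$ on each cell.

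This is automatic if $\mathcal Y$ is finite. It also holds if the losses are uniformly equicontinuous in $y$ on a fixed compact set containing the sets $\{b_t\le m\}$. It imposes no regularity in $\theta$, in the regressors or in the past.

**Theorem 3** *Under M1 and M2 the following are equivalent.*

*(a) H1 holds for $\mathcal F$.*

*(b) C2 holds for every enlargement.*

*(c) For some $\gamma>0$, every enlargement $\mathcal G$ within $\gamma$ of $\mathcal F$ satisfies $\sup_\theta|L_T^{\mathcal G}(\theta)-L_T^{\mathcal F}(\theta)|\to0$ a.s.*

*(d) For every enlargement, and every penalty predictable for it, every extremum estimator is consistent.*

Statement (c) mentions neither the empirical loss nor any estimator. It says only that the risk is asymptotically unaffected by small additions to the information. By the theorem, such a risk is unaffected by arbitrary additions, and $L_T$ estimates it uniformly. The conclusion of Theorem 1 then holds for every enlargement satisfying C1.

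## 6 Stochastic Regression

For least squares, penalties can be dispensed with and the criterion involves only the forecasts. Let $f_t(\theta)\in[-1,1]$ be predictable and continuous in $\theta$. Let $Y_t$ be real, with

$$E(Y_t^4\mid\mathcal F_{t-1})\le C,\qquad \operatorname{var}(Y_t\mid\mathcal F_{t-1})\ge c>0 \tag{3}$$

for constants $C$ and $c$. No relation is assumed between the forecasts and the conditional mean. Call a loss *admissible* if it has the form $\psi\{f_t(\theta),y\}$, with $\psi$ continuous and $|\psi(f,y)|/(1+y^2)$ bounded.

**Assumption H2. [Zero Predictable Entropy of the Forecasts]** For every $\varepsilon>0$ there are sets $\mathcal E_T$ of predictable $[-1,1]$-valued sequences, of rate at most $\varepsilon$, such that eventually

$$\sup_{\theta\in\Theta}\ \min_{g\in\mathcal E_T}\frac1T\sum_{t=1}^T|f_t(\theta)-g_t|\le\varepsilon.$$

**Theorem 4** *Under (3) the following are equivalent.*

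*(a) H2 holds.*

*(b) For squared error loss, C2 holds for every enlargement.*

*(c) For every admissible loss, C2 holds for every enlargement.*

*(d) Least squares is consistent for every enlargement $\mathcal G$ and every uniformly bounded $\mathcal G$-adapted response $(\tilde Y_t)$ used in place of $(Y_t)$.*

*(e) Statement (d) holds for the correctly specified responses, those with $E(\tilde Y_t\mid\mathcal G_{t-1})=f_t(\theta_0)$ for some fixed $\theta_0$.*

Skouras and Dawid stress that the best description depends on the loss. Theorem 4 shows that the uniform law, once it holds for squared error in every enlargement, holds for all admissible losses. By (d) and (e), a design on which least squares succeeds for all correctly specified bounded responses is also one on which it succeeds for all misspecified ones.

If all the forecasts are $\mathcal F_0$-measurable, as with a design drawn in advance, the members of an ordinary net are predictable. Then H2 is exactly the classical condition that the logarithm of the empirical covering number be $o(T)$ a.s. at every scale.

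## 7 Examples

**Examples 1 and 2 (contd.)** In Example 1, C2 fails, so H2 fails. Example 2 has the same forecasts and filtration. By Theorems 2–4, its uniform law is destroyed by enlargements arbitrarily close to $\mathcal F$. □

**Example 3 (contd.)** Take $b_t=1$. If $\theta$ first disagrees with the data at time $n$, then $2mD_t^m(\theta;Y_t,y')$ equals $-A(Y_t,y')$ for $t<n$ and vanishes for $t>n$. The $T+1$ rules $-(2m)^{-1}A\,1\{t<n\}$, $1\le n\le T+1$, therefore approximate every description to within $1/T$. So H1 holds, and Theorem 3 gives C2 for every enlargement. Cyclic rules cannot be omitted from the criterion. □

**Example 4 (How fast may a search settle?)** Keep the threshold forecasts of Example 1, but let $x_{t+1}=x_t+s_t\xi_t$, for any non-random, non-increasing sequence $s_t>0$.

**Lemma 2** *In this example H2 holds if and only if*

$$\frac1T\sum_{t=1}^T\Big(1-\frac{s_{t+1}}{s_t}\Big)\to0. \tag{4}$$

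Thus (4) is necessary and sufficient for each statement of Theorem 4. Steps such as $1/t$ or $e^{-\sqrt t}$ are allowed, although the design then converges to a point at which the forecasts are discontinuous in $\theta$. Geometrically shrinking steps are not allowed, whatever their ratio. The number of patterns on the sample and the worst-case dimension of the model are the same in all these cases. □

## A Proofs

By continuity and dominated convergence, suprema over $\Theta$ may be taken over a fixed countable dense set $\Theta_0$. By *the strong law* we mean that $T^{-1}\sum\zeta_t\to0$ a.s. for martingale differences with $\sum t^{-2}E\zeta_t^2<\infty$. In averages $T^{-1}\sum$, the sum runs over $1\le t\le T$. When $m$, $\theta$ and a rule $K$ are under discussion, we write

$$e_t=\int|D_t^m(\theta;Y_t,y')-K_t(Y_t,y')|\,P_t(dy'),$$

so that $\rho_T\{D^m(\theta),K\}=T^{-1}\sum e_t$.

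**Lemma 3** *Let $\mathcal Z_T$ be sets, of rate at most $\varepsilon$, of martingale difference sequences bounded in absolute value by $a$. Then eventually $|T^{-1}\sum\zeta_t|\le2a\sqrt\varepsilon$ for all $\zeta\in\mathcal Z_T$.*

**Proof.** By Azuma's inequality each sequence violates the bound with probability at most $2e^{-2\varepsilon T}$. Sum over $\mathcal Z_T$ and apply the Borel–Cantelli lemma. □

**Proof of Theorem 2(a).** The centred loss at time $t$ differs from $2m\int D_t^m(\theta;Y_t,y')P_t(dy')$ by at most

$$2B_t1\{B_t>m\}+2E(B_t1\{B_t>m\}\mid\mathcal F_{t-1}).$$

By the strong law, the averages of this bound have upper limit at most $4\beta_m$. Apply Lemma 3 to the sequences (1) with $K\in\mathcal K_T$, and use (2). This gives

$$\limsup_T\ \sup_\theta|L_T(\theta)-L_T^{\mathcal F}(\theta)|\le2m(\varepsilon+2\sqrt\varepsilon)+4\beta_m\quad\text{a.s.}$$

Let $\varepsilon\to0$ and then $m\to\infty$, along sequences. □

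**Proof of Theorem 2(b).** Fix $m$ and $\varepsilon\in(0,1)$ for which the requirement in H1 cannot be met, and write $D$ for $D^m$.

*Step 1: descriptions that are hard to approximate.* Fix $T$. Run through $\Theta_0$ in order, keeping $\theta$ if $\rho_T\{D(\theta),D(\theta')\}>2\varepsilon/3$ for every $\theta'$ already kept. Stop if $3^T$ points have been kept. This produces a random finite set $S$.

Say that a rule $K$ *catches* $\theta$ if $\rho_T\{D(\theta),K\}\le\varepsilon/3$. A rule catches at most one point of $S$. Let $\phi(K)$ be $1/|S|$ if it catches one, and zero otherwise. As long as some rule has $E\phi(K)>e^{-\varepsilon T}$, put such a rule into $\mathcal K_T$, delete from $S$ any point it catches, and recompute $\phi$.

Each round lowers $E\sum_{j=1}^{|S|}j^{-1}$ by $E\phi(K)$, and this expectation is initially at most $3T$. The procedure therefore ends, with $|\mathcal K_T|\le3Te^{\varepsilon T}$. Call the remaining random set $S_T$.

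Suppose that $S_T$ is empty, and that $T$ is large enough for $3Te^{\varepsilon T}<3^T$. Then the original set had fewer than $3^T$ points, so it was a $2\varepsilon/3$-net. All its points were caught, so (2) holds. Since $(\mathcal K_T)$ has rate at most $\varepsilon$, the event

$$\Omega_*=\{S_T\neq\emptyset\text{ for infinitely many }T\}$$

must have positive probability.

Adjoin independent uniform variables to the space, and use them to draw $\theta_T$ uniformly from $S_T$. If $S_T$ is empty, let $\theta_T$ be a fixed point of $\Theta_0$. By the stopping criterion, every rule $K$ satisfies

$$\mathbf P\big[S_T\ne\emptyset,\ \rho_T\{D(\theta_T),K\}\le\varepsilon/3\big]\le e^{-\varepsilon T}. \tag{5}$$

Put $n_0=0$. Choose integers $n_k>kn_{k-1}$ so large that, outside a subset of $\Omega_*$ of probability at most $2^{-k}$, every point of $\Omega_*$ has $S_T\neq\emptyset$ for some $T\in(kn_{k-1},n_k]$. Let $\tau_k$ be the first $T$ in this interval with $S_T\neq\emptyset$. For $n_{k-1}<t\le n_k$, set $\vartheta_t=\theta_{\tau_k}$ if $\tau_k$ exists, and let $\vartheta_t$ be a fixed point of $\Theta_0$ otherwise.

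Almost surely on $\Omega_*$, the time $\tau_k$ exists for all large $k$. When $T=\tau_k$,

$$\vartheta_t=\theta_T\quad\text{for all but at most }T/k\text{ of the times }t\le T. \tag{6}$$

*Step 2: sparse messages.* Fix $0<\delta\le\min(\varepsilon/100,\gamma/2)$, and let $[x]$ denote $x$ rounded towards zero to a multiple of $\delta$. Consider sequences of $T$ multiples of $\delta$ in $[-1,1]$ with at most $2\eta T$ non-zero terms. By the entropy bound for binomial sums, we can choose $\eta\in(0,\delta]$ so that there are at most $e^{\delta^2T}$ of them, for every $T$.

Adjoin Bernoulli($\eta$) variables $I_t$ and uniform variables $U_t$, independent of one another and of everything so far. We define a filtration $\mathcal H$ recursively, starting from $\mathcal H_0=\mathcal F_0$.

Let $\Gamma_t$ be the conditional distribution of $(Y_t,\vartheta_t)$ given $\mathcal H_{t-1}$, and let $Q_t$ be its first marginal. Generate a draw $(Y_t',\vartheta_t')$ from $\Gamma_t$ by applying an $\mathcal H_{t-1}$-measurable random map to $U_t$. Put

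$$a_t=[D_t(\vartheta_t;Y_t,Y_t')],\qquad a_t'=[D_t(\vartheta_t';Y_t',Y_t)],\qquad\Delta_t=a_t+a_t',\qquad Z_t=I_ta_t,$$

and let $\mathcal H_t=\mathcal F_t\vee\sigma(I_s,U_s,Z_s:s\le t)$. The variables $Y_t'$, $a_t'$, $I_ta_t$ and $I_t\Delta_t$ are $\mathcal H_t$-measurable.

We also use the larger filtration $\mathcal H^*_t$ generated by $\mathcal A$, all the $\theta_T$, and $(I_s,U_s)_{s\le t}$. The pair $(I_t,U_t)$ is independent of $\mathcal H_{t-1}^*$. Hence, given $\mathcal H_{t-1}$, the three variables $(Y_t,\vartheta_t)$, $(Y_t',\vartheta_t')$ and $I_t$ are independent, and the first two have the same law. Exchanging these two swaps $a_t$ with $a_t'$ and leaves $\Delta_t$ unchanged.

*Step 3: the messages carry little information.* Consider an $\mathcal H$-predictable sequence of functions. By the Doob–Dynkin lemma, it is obtained by substituting $w=(I_t,U_t)_{t\ge1}$ and $z=(Z_t)_{t\ge1}$ into a jointly measurable family which is $\mathcal F$-predictable for each fixed $(w,z)$. Its first $T$ terms depend on $z$ only through $z_1,\ldots,z_T$. If the functions are indicators, or are antisymmetric and bounded by one, we can modify the family so that all its members have the same property.

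The variables $(I_t,U_t)$ are independent of $\mathcal A$ and the $\theta_T$, and eventually $\sum_{t\le T}I_t\le2\eta T$. On the event that this inequality holds, we may therefore fix $w$, by Fubini's theorem, and take a union bound over at most $e^{\delta^2T}$ values of $(z_1,\ldots,z_T)$.

Apply this to (5). Since $\delta^2<\varepsilon$, the Borel–Cantelli lemma shows that, for any given $\mathcal H$-predictable rule $K$, eventually

$$S_T\ne\emptyset\quad\Longrightarrow\quad\rho_T\{D(\theta_T),K\}>\varepsilon/3. \tag{7}$$

Here $\rho_T$ is still defined with $P_t$.

For $\mathcal F$-predictable sets $C_t$, the Azuma–Hoeffding inequality gives

$$\mathbf P\Big[\frac1T\sum\{1(Y_t\in C_t)-P_t(C_t)\}>\delta\Big]\le e^{-2\delta^2T}.$$

By the same argument, this average is eventually at most $\delta$ for any given $\mathcal H$-predictable sets. Using jointly measurable densities of $P_t$ and $Q_t$ with respect to $P_t+Q_t$, choose such sets with $Q_t(C_t)-P_t(C_t)=\|Q_t-P_t\|$. The strong law for $\mathcal H$ allows us to replace $1(Y_t\in C_t)$ by $Q_t(C_t)$. Hence

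$$\limsup_T\frac1T\sum\|Q_t-P_t\|\le\delta\quad\text{a.s.} \tag{8}$$

*Step 4: $\Delta_t$ is not small.* Let $\alpha_t=E(|\Delta_t|\mid\mathcal H_{t-1})$. Disintegrate $\Gamma_t$ as $Q_t(dy)\,r_t(\theta\mid y)$, and define

$$\mu_t(y,y')=\sum_{\theta\in\Theta_0}r_t(\theta\mid y)\,[D_t(\theta;y,y')],\qquad K_t(y,y')=\tfrac12\{\mu_t(y,y')-\mu_t(y',y)\}.$$

Then $K$ is an $\mathcal H$-predictable rule. Given $\mathcal H_{t-1}$, $Y_t$ and $Y_t'$, the variables $a_t$ and $a_t'$ are independent, with means $\mu=\mu_t(Y_t,Y_t')$ and $\mu'=\mu_t(Y_t',Y_t)$. Write

$$a_t-K_t(Y_t,Y_t')=(a_t+\mu')-\tfrac12(\mu+\mu').$$

Both $a_t+\mu'$ and $\mu+\mu'$ are conditional expectations of $\Delta_t$. By Jensen's inequality, the $\mathcal H_t$-measurable variable $X_t=I_t|a_t-K_t(Y_t,Y_t')|$ satisfies

$$E(X_t\mid\mathcal H_{t-1})\le\tfrac32\eta\,\alpha_t.$$

Given $\mathcal H^*_{t-1}$, only $I_t$ and $Y_t'$ are random in $X_t$, so

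$$\begin{aligned}E(X_t\mid\mathcal H^*_{t-1})&=\eta\int\big|[D_t(\vartheta_t;Y_t,y')]-K_t(Y_t,y')\big|\,Q_t(dy')\\&\ge\eta\Big\{\int|D_t(\vartheta_t;Y_t,y')-K_t(Y_t,y')|\,P_t(dy')-\delta-2\|Q_t-P_t\|\Big\}.\end{aligned}$$

By the strong law in each filtration, the averages of these two conditional expectations differ by $o(1)$. Now use (6), (7) and (8). Almost surely on $\Omega_*$, along $T=\tau_k$,

$$\liminf\frac1T\sum\alpha_t\ge\frac23\Big(\frac\varepsilon3-3\delta\Big)\ge\frac\varepsilon5. \tag{9}$$

*Step 5: the two enlargements.* For each sign define a random distribution $\Pi_t^\pm$ by three cases.

1. If $I_t=0$, it is $Q_t$.
2. If $I_t=1$ and $\pm\Delta_t>0$, it is uniform on $\{Y_t,Y_t'\}$.
3. Otherwise it is the point mass at $Y_t$.

Let $\mathcal G_{t-1}^\pm$ be generated by $\mathcal H_{t-1}$, the number of the case which occurs, and $\Pi_t^\pm$. Since $\mathcal H_{t-1}\subseteq\mathcal G_{t-1}^\pm\subseteq\mathcal H_t$, each $\mathcal G^\pm$ is a filtration, and it enlarges $\mathcal F$.

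The conditional distribution of $Y_t$ given $\mathcal G_{t-1}^\pm$ is $\Pi_t^\pm$. This follows in case 1 from the independence of $I_t$, and in case 2 from the exchange symmetry of Step 2. In case 3, $Y_t$ is known. By (8), both enlargements are within $\delta+\eta\le\gamma$ of $\mathcal F$.

If $\Delta_t\ne0$, then neither $b_t(Y_t)$ nor $b_t(Y_t')$ exceeds $m$. Therefore, for every $\theta$,

$$L_T^{\mathcal G^-}(\theta)-L_T^{\mathcal G^+}(\theta)=\frac mT\sum I_t\operatorname{sgn}(\Delta_t)\,D_t(\theta;Y_t,Y_t').$$

Take $T=\tau_k$ and $\theta=\theta_T$. By (6), replacing $D_t(\theta;Y_t,Y'_t)$ by $a_t$ changes the right side by at most $m\eta\delta+o(1)$. The variable $I_t\operatorname{sgn}(\Delta_t)a_t$ is $\mathcal H_t$-measurable, and by symmetry

$$E\{I_t\operatorname{sgn}(\Delta_t)a_t\mid\mathcal H_{t-1}\}=\tfrac12\eta\,E\{\operatorname{sgn}(\Delta_t)(a_t+a_t')\mid\mathcal H_{t-1}\}=\tfrac12\eta\,\alpha_t.$$

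The strong law and (9) now give, almost surely on $\Omega_*$,

$$\limsup_T\ \sup_\theta\{L_T^{\mathcal G^-}(\theta)-L_T^{\mathcal G^+}(\theta)\}\ge m\eta(\varepsilon/10-\delta)>0.$$

This proves (b). The last assertion of the theorem follows by applying (a) and (b) with an arbitrary enlargement in place of $\mathcal F$. □

**Proof of Lemma 1.** A penalty does not change $L_T-L_T^{\mathcal F}$, so C2 gives consistency.

For the converse, let $\zeta_t(\theta)$ be the centred loss, with $\zeta_0=0$, and put $W_T=L_T-L_T^{\mathcal F}$. Take

$$c_t(\theta)=-\int\ell_t(\theta,y)P_t(dy)-\tfrac12\zeta_{t-1}(\theta).$$

By M1, $\sup_\theta|\zeta_T(\theta)|=o(T)$ a.s. Up to terms which vanish uniformly, the penalized empirical loss is therefore $W_T/2$, and the penalized risk is $-W_T/2$. Any extremum estimator has excess risk $(\sup W_T-\inf W_T)/2+o(1)$. If this tends to zero then C2 holds, because $W_T(\theta_0)\to0$ for a fixed $\theta_0$. □

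**Proof of Theorem 3.** Clearly (b) implies (c). Theorem 2(b) shows that (c) implies (a), and Lemma 1 shows that (b) and (d) are equivalent. By Theorem 2(a), it remains to show that H1 passes from $\mathcal F$ to any enlargement $\mathcal G$.

Fix $m$ and $\delta>0$. Take the partitions in M2 and add $\{b_t>m\}$ as a further cell, giving at most $k$ cells in all. Then $D_t^m(\theta;y,\cdot)$ varies by at most $\delta$ on each cell. Let $O_t$ be the union of the cells of $P_t$-probability less than $\delta/k$. The strong law for $1(Y_t\in O_t)$, in both filtrations, gives

$$\limsup_T\frac1T\sum P_t^{\mathcal G}(O_t)\le\delta\quad\text{a.s.} \tag{10}$$

Let $J_1$ and $J_2$ denote averaging within cells, under $P_t$, in the first and second argument respectively, with value zero on null cells. Take sets $\mathcal K_T$ as in H1 for some $\varepsilon$. For $K\in\mathcal K_T$, the sequence $\bar K_t=J_1J_2K_t$ is again a rule. Define

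$$u_t(y)=\int(|K_t-J_2K_t|-\delta)_+(y,y')\,P_t(dy'),\qquad v_t(y)=\int(|K_t-J_1K_t|-\delta)_+(y,y')\,P_t(dy').$$

Antisymmetry gives $\int u_t\,dP_t=\int v_t\,dP_t$. So $v_t(Y_t)-u_t(Y_t)$ is a martingale difference for $\mathcal F$, bounded by 2.

Given $\theta$, choose $K\in\mathcal K_T$ as in (2), and abbreviate $D_t^m(\theta;\cdot,\cdot)$ to $D_t$. Outside null cells,

$$|K_t-J_2K_t|\le|K_t-D_t|+\delta+J_2|D_t-K_t|,$$

so $u_t(Y_t)\le2e_t$. By Lemma 3, eventually $T^{-1}\sum v_t(Y_t)\le2\varepsilon+4\sqrt\varepsilon$, simultaneously for all $\theta$.

Next write

$$D_t-\bar K_t=(D_t-J_2D_t)+J_2(D_t-K_t)+J_2(K_t-J_1K_t).$$

For every $y'\notin O_t$ this gives

$$|D_t-\bar K_t|(Y_t,y')\le2\delta+(k/\delta)\{e_t+v_t(Y_t)\}.$$

Integrate with respect to $P_t^{\mathcal G}$, using the bound 2 on $O_t$, and apply (10). The distance between $D^m(\theta)$ and $\bar K$, computed for $\mathcal G$, is at most

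$$4\delta+(k/\delta)(3\varepsilon+4\sqrt\varepsilon)+o(1),$$

uniformly in $\theta$. The sets of rules $\bar K$ have rate at most $\varepsilon$. Choosing first $\delta$ and then $\varepsilon$ small proves H1 for $\mathcal G$. □

**Proof of Theorem 4.** For an admissible loss take $b_t(y)$ to be a constant multiple of $1+y^2$. Then M1 follows from (3) and the strong law, and M2 from uniform continuity.

*(a) implies (c) and (d).* Replacing $f_t(\theta)$ by $g_t$ in the definition of $D^m$ gives a rule. On $\{b_t\le m\}$, for every $\delta>0$ there is a constant $C_\delta$ with $|\psi(f,y)-\psi(g,y)|\le\delta+C_\delta|f-g|$. So H2 implies H1, and hence C2. This argument does not use the variance bound, and H2 remains true in every enlargement. It therefore proves both (c) and (d).

Clearly (c) implies (b), and (d) implies (e).

*(b) implies (a).* By Theorem 3, H1 holds for squared error. Take $m$ large, write $\{b_t\le m\}=V=[-r,r]$, and let $\lambda_t$ be the restriction of $P_t$ to $V$. By (3) and the Cauchy–Schwarz inequality, for large $r$ we have $\lambda_t(V)\ge1/2$ and $\iint(y-y')^2d\lambda_td\lambda_t\ge c$. Hence $\iint|y-y'|d\lambda_td\lambda_t\ge c/(2r)$, and the triangle inequality gives

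$$\int|y-y'|\,\lambda_t(dy')\ge c_0:=c/(4r)\quad\text{for all }y. \tag{11}$$

Take $\mathcal K_T$ as in H1, with $\varepsilon<1$. For $K\in\mathcal K_T$ put $G_t(y,y')=(y^2-y'^2)/2-mK_t(y,y')$. This is antisymmetric, and on $V^2$,

$$m|D_t^m(\theta;y,y')-K_t(y,y')|=|G_t(y,y')-f_t(\theta)(y-y')|.$$

For $y\in V$, let $u_t(y)$ be the minimum over $h\in[-1,1]$ of $\int|G_t(y,y')-h\,(y-y')|\lambda_t(dy')$, and let $h_t(y)$ be the least minimizer. If $Y_t\in V$, then

$$u_t(Y_t)\le me_t,\qquad c_0|f_t(\theta)-h_t(Y_t)|\le2me_t. \tag{12}$$

We must remove the dependence of $h_t$ on the outcome. Let $\pi(y,y')=|h_t(y)-h_t(y')|\,|y-y'|$. Antisymmetry of $G_t$ gives $\iint\pi\,d\lambda_td\lambda_t\le2\int u_t\,d\lambda_t$. For any three points, one of $|y-y'|$ and $|y'-y''|$ is at least $|y-y''|/2$. In either case

$$|h_t(y)-h_t(y')|\,|y-y''|\le2\{\pi(y,y')+\pi(y,y'')+\pi(y',y'')\}.$$

Integrating and using (11), we obtain $c_0\iint|h_t(y)-h_t(y')|\,d\lambda_td\lambda_t\le12\int u_t\,d\lambda_t$.

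Let $g_t=\int h_t\,d\lambda_t/\lambda_t(V)$, which is predictable. Put $v_t=|h_t-g_t|$ on $V$, and $u_t=v_t=0$ off $V$. Then $\int v_t\,dP_t\le(24/c_0)\int u_t\,dP_t$. Apply Lemma 3 to the centred versions of $u_t(Y_t)$ and $v_t(Y_t)$, and use (12). Eventually, for every $\theta$ and the rule matched to it,

$$\frac1T\sum1(Y_t\in V)\,|f_t(\theta)-g_t|\le C'\sqrt\varepsilon,$$

where $C'$ does not depend on $\varepsilon$. The times with $Y_t\notin V$ have upper density at most $C/r^4$. Choosing $m$ large and then $\varepsilon$ small proves H2.

*(e) implies (b).* Suppose that C2 fails for squared error and an enlargement $\mathcal G$. The term $Y_t^2$ obeys the strong law. So for some $\kappa>0$, with positive probability,

$$\limsup_T\ \sup_\theta\Big|\frac1T\sum f_t(\theta)\{Y_t-E(Y_t\mid\mathcal G_{t-1})\}\Big|>2\kappa.$$

Replacing $Y_t$ by $Y_t1\{|Y_t|\le r\}$ changes the left side by at most $2C/r^3$, by (3) and the strong law in both filtrations. Fix $\theta_0$ and put $k_t(\theta)=f_t(\theta)-f_t(\theta_0)$. Taking $r$ large, and changing sign if necessary, we obtain bounded $\mathcal G$-martingale differences $\zeta_t$ such that

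$$\limsup_T\ \sup_\theta\frac1T\sum\zeta_tk_t(\theta)>\kappa$$

with positive probability.

The response $\tilde Y_t=f_t(\theta_0)+3\zeta_t/\kappa$ is bounded and correctly specified. For this response,

$$L_T(\theta)-L_T(\theta_0)=\frac1T\sum k_t(\theta)^2-\frac6{\kappa T}\sum\zeta_tk_t(\theta).$$

With positive probability the infimum of this difference is below $-2$ infinitely often. By the Cauchy–Schwarz inequality, the excess risk $T^{-1}\sum k_t(\hat\theta_T)^2$ then does not tend to zero. So (e) fails. □

**Proof of Lemma 2.** Assume (4), and cut time into blocks of length $n$. Consider a block starting at $t_0$, and write $s=s_{t_0}$. Call it good if $s_{t_0+n}\ge s/2$. Each other block contributes more than $1/2$ to the sum in (4), so the good blocks have density one.

The design points of the block lie at distance less than $ns$ from $x_{t_0}$. Let $\mathcal E_T$ consist of the forecasts which use, in each block, one of the thresholds $x_{t_0}+js/n$ with $|j|\le n^2$. These sets have rate at most $n^{-1}\log(2n^2+1)$.

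For any $\theta$, the nearest such threshold makes at most $N$ errors in the block, where $N$ is the largest number of the block's design points in an interval of length $s/n$. In a good block, the difference of two design points has density at most $1/s$. Hence $E\{N(N-1)\}\le2n$, and $EN\le1+\sqrt{2n}$. The variables $N$ of different blocks are independent, so the limiting error rate is at most $(1+\sqrt{2n})/n$, uniformly in $\theta$. Taking $n$ large proves H2.

Conversely, fix $T$, take $\theta$ just above $x_{T+1}$, and put

$$R_t=\sum_{u=t+1}^Ts_u\xi_u/s_t,\qquad p_t=s_t^2\Big/\sum_{u=t}^Ts_u^2.$$

Then $f_t(\theta)=1\{\xi_t\ge-R_t\}$. The variable $R_t$ is symmetric and unimodal, with variance at most $1/(3p_t)$. Chebyshev's inequality gives $\mathbf P(|R_t|\le p_t^{-1/2})\ge2/3$, and unimodality then gives $\mathbf P(|R_t|\le1/2)\ge\sqrt{p_t}/3$. Therefore

$$E\{\xi_tf_t(\theta)\}=\tfrac14E(1-R_t^2)_+\ge p_t/16.$$

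Write $q_t=s_{t+1}/s_t$. We claim that $5\sum_{t<T}p_t\ge\sum_{t<T}(1-q_t)$. Replacing each $q_t$ by $\max(q_t,1/2)$ does not increase any $p_t$, and at most halves $1-q_t$. After this replacement, $p_t\le4/5$ for $t<T$, and

$$\prod_{t<T}(1-p_t)=s_T^2\Big/\sum_{u\le T}s_u^2\le\prod_{t<T}q_t^2.$$

Taking logarithms gives $5\sum_{t<T}p_t\ge2\sum_{t<T}(1-q_t)$ for the modified sequence, which proves the claim.

If (4) fails, then $E\sup_\theta T^{-1}\sum\xi_tf_t(\theta)$ does not tend to zero. Under H2 it would tend to zero, by Lemma 3 and bounded convergence. So H2 fails. □
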